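# Estimating State-Correlated Uncertainty over All Feature Conjunctions in Time $\exp(\tilde O(\kappa^{3/14}))$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-based planner must often learn how the probability of an event depends on the state. Ure, Geramifard, Chowdhary and How proved that incremental feature dependency discovery converges to the best approximation of this probability by conjunctions of the initial features. Their theorem gives no rate, and a step may cost $O(\kappa2^\kappa)$ when $\kappa$ features are active. We give an estimator with the same limit and a finite-sample guarantee. At any fixed accuracy, it competes with every bounded-weight combination of conjunctions using $\exp(\tilde O(\kappa^{3/14}))$ samples and time. The guarantee along the observed trajectory does not need ergodicity. As a consequence, the exponent for distribution-free agnostic learning of conjunctions at constant error drops from $1/3$ to $3/14$.

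## 1 Introduction

The failure rate of a vehicle's sensor may depend on its location, health and fuel, and the dependence may appear only when many conditions hold together. A lookup table captures every such interaction but needs too much data. A model that is linear in the individual conditions misses the interactions. Conjunctions of binary features lie between these extremes, and the difficulty is that there are exponentially many of them.

Ure et al. [1] combine incremental feature dependency discovery (iFDD) with stochastic gradient descent. Their main theorem says that, under an ergodic policy, the estimate converges almost surely to the projection of the unknown probability onto the span of all conjunctions. It leaves open how much data and computation a given accuracy requires.

This paper gives a quantitative version of that theorem, using a different discovery rule. Suppose at most $\kappa$ initial features are active in any state. Our estimator comes within $\epsilon$, in squared error, of every combination of conjunctions with coefficient sum at most $B$. Apart from the mixing time and logarithmic factors, it needs

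$$\exp\big(\tilde O(\kappa^{3/14}(B/\epsilon)^2)\big)$$

samples and operations. The conjunctions may have any length, and the state distribution and the unknown probability are arbitrary. Letting $B$ and $1/\epsilon$ grow slowly recovers the limit in [1].

## 2 Related Work

### 2.1 Feature Discovery and Sparse Regression

iFDD was introduced in [2]. Its batch version [3] guarantees a reduction of an error bound whenever some candidate is sufficiently aligned with the residual, but such a candidate need not exist. Sparse regression methods [4] need few samples. Applied to conjunctions, however, they process the entire exponential dictionary.

### 2.2 Agnostic Learning of Conjunctions

Polynomial regression learns conjunctions over $n$ variables agnostically in time $\exp(\tilde O(\sqrt n))$ [5], and no fixed dictionary of pointwise approximators does substantially better [6]. Diakonikolas, Kane and Ren [7] and Chen, Patel and Servedio [8] reached $\exp(\tilde O(n^{1/3}))$ by adapting to the distribution. This is the best published bound we know of, and it underlies the recent separations [9, 10].

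We lower the exponent to $3/14$. The price is a worse dependence on accuracy: the exponents in [7, 8] are polylogarithmic in $1/\epsilon$, whereas ours is quadratic. Our bound is the smaller one when $B/\epsilon\le\kappa^c$ with $c<5/84$.

### 2.3 Set Disjointness and Quantum Walks

Evaluating a conjunction is a set disjointness problem. Under product distributions, disjointness has classical protocols with $\tilde O(\sqrt n)$ bits [11]. Bottesch, Gavinsky and Klauck [12] give $\tilde\Theta(n^{1/4})$ for quantum protocols. Lemma 4 is an analogue of their upper bound, with a different construction in which one strategy for the state serves every conjunction. Their lower bound explains why we also need the unbounded approximation of Lemma 6.

Several other ingredients are borrowed. Lemma 3 is a polynomial form of the electric-network and backtracking walks of Belovs [13] and Montanaro [14]. Polynomials inspired by quantum walks are used for learning in [15]. Conditioning to remove correlations follows the pinning method, as in [16], and our fitting loop is the boosting procedure of [17]. The estimator itself is classical and deterministic.

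## 3 Problem Definition

### 3.1 MDPs with State-Correlated Uncertainty

As in [1], the transition model of a finite Markov decision process is known up to a map $p:\mathcal S\to[0,1]$. We observe states $s_1,\dots,s_T$ and event indicators $\zeta_t\in\{0,1\}$ satisfying

$$\mathbb E[\zeta_t\mid s_1,\zeta_1,\dots,s_t]=p(s_t).$$

There are $m$ initial binary features. The set $\mathsf A(s)$ of those active at $s$ has size at most $\kappa$, where $\kappa\ge2$. For a nonempty set $S$ of initial features, put $\phi_S(s)=\mathbf 1[S\subseteq\mathsf A(s)]$. Let $\Omega$ be the span of these conjunctions, and let

$$\Omega_B=\Big\{\sum_S\theta_S\phi_S:\ \sum_S|\theta_S|\le B\Big\}.$$

By inclusion–exclusion, $\Omega$ consists of all functions of $\mathsf A(s)$ that vanish when $\mathsf A(s)$ is empty.

We write $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ for the inner product and norm given by averaging along the trajectory. If the states form an ergodic Markov chain, $\mu$ is its stationary law, $\tau\ge1$ is its mixing time to total variation $1/4$, and $\Pi$ is the projection onto $\Omega$ in $L_2(\mu)$.

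### 3.2 Outline of the Approach

Suppose $\phi_S$ is active at some visited state $a$, and put $x=\mathsf A(a)\setminus\mathsf A(s)$. Then $\phi_S(s)=1$ exactly when $x\cap S=\emptyset$, and both sets lie in a universe of size at most $\kappa$.

If disjointness has noticeable probability, then $S$ is covered by few neighborhoods of correlated coordinates. Large neighborhoods can be stripped from $x$ in advance, and a typical $x$ loses few of them. A branching protocol looks for a common element in both kinds of neighborhood. What remains has a small expected intersection and is handled by a truncated series.

## 4 Estimation Method

### 4.1 Building the Candidate Features

Set $\eta=\epsilon/(16B)$. For every visited state $a$, apply Lemma 7 to the empirical distribution of $\mathsf A(a)\setminus\mathsf A(s_t)$. Pool the resulting dictionaries and multiply each feature by $\mathbf 1[\mathsf A(s)\ne\emptyset]$.

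This gives a set $\Phi\subseteq\Omega$ of features with values in $[-1,1]$. Along the trajectory, every $\phi_S$ is within mean absolute error $\eta$ of a combination of these features with coefficient sum at most

$$R=\exp\big(\tilde O(\kappa^{3/14}\eta^{-2})\big). \tag{1}$$

Coefficient sums always mean sums of absolute values. A conjunction that is never active is approximated by zero.

### 4.2 Updating the Estimate

Use the discovery threshold $\xi=\eta/R$ and start from $\hat p=0$. The candidates are the members of $\Phi$, the function $\hat p$, the function $\mathbf 1[\hat p\ge1/2]$, and their negatives. While some candidate $\phi$ satisfies $\langle\zeta-\hat p,\phi\rangle_T>\xi$, update

$$\hat p\leftarrow\min\{1,\max\{0,\hat p+\xi\phi\}\}. \tag{2}$$

Each update lowers $\|\zeta-\hat p\|_T^2$ by at least $\xi^2$, so there are at most $\xi^{-2}$ updates. The estimate stays in $\Omega$.

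## 5 Theoretical Analysis

### 5.1 Preliminaries

Let $x$ be a random subset of $[n]$, where $n\ge2$, and let $E_S$ be the event $x\cap S=\emptyset$. Put $\ell=\lceil\log_2n\rceil$. The notation $\tilde O$ hides powers of $\ell$. Until Lemma 7 we assume $1/n\le\eta\le1/2$.

**Cost.** A family of functions $A_S(x)$ has *cost* $K$ if there is a dictionary of at most $e^K$ features with values in $[-1,1]$, independent of $S$, in which every $A_S$ has coefficient sum at most $e^K$. Costs add under multiplication. Splitting the inputs into $e^{K'}$ fixed cells, with a separate family on each, adds $K'$.

**Polynomials.** We use three standard facts.

- (P1) A polynomial of degree $k\ge1$ that is bounded by 2 on $[0,1]$ has coefficient sum $e^{O(k)}$.
- (P2) For $G\ge2$, a rescaled Chebyshev polynomial $Q$ of degree $O(\ell\sqrt G)$ has $Q(0)=1$, $|Q|\le1$ on $[0,G]$, and $|Q|\le\eta$ on $[1,G]$.
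- (P3) For $Z,L\ge1$, some polynomial of degree $O(\sqrt{ZL}+L)$ approximates $e^{-z}$ within $e^{-L}$ on $[0,Z]$ [18].

**Correlations.** Our constructions maintain a cell of inputs and a remaining set $y\subseteq x$. Within the current cell, define

$$q_j=\Pr(j\in y),\qquad q(N)=\sum_{j\in N}q_j,\qquad V=\{j:q_j\ge\beta\},$$

where $\beta\in[n^{-2},1]$ is a fixed floor. For $i,j\in V$, including $i=j$, put

$$\rho_{ij}=\frac{\Pr(i,j\in y)}{q_iq_j}-1,\qquad N_\Lambda(i)=\{j\in V:\rho_{ij}\ge\Lambda\}.$$

We call $N_\Lambda(i)$ a *neighborhood of level* $\Lambda$. Since $(1+\rho_{ij})q_j\le1$, its members satisfy

$$q_j\le1/\Lambda. \tag{3}$$

Let $\psi(\rho)=\min\{\rho,\rho^2\}$ for $\rho\ge0$, and $\psi(\rho)=0$ otherwise. A coordinate $i\in V$ is *$\theta$-unstable* if $\sum_{j\in V}\psi(\rho_{ij})>\theta$.

There are two operations. A *test* of $i$ splits the cell according to whether $i\in y$. A *strip of level* $\Lambda$ chooses $i\in V$ and $N\subseteq N_\Lambda(i)$, and deletes $N$ from $y$ whenever $i\in y$. Such an input *triggers* the strip. A strip does not split the cell.

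**Branching protocols.** Alice holds $x$ and Bob holds $S$. A protocol is a finite rooted tree with at most $n^{O(1)}$ children per node. Every non-root node has a weight $w(v)\ge1$, and $\sum1/w(v)=\tilde O(1)$ along every path from the root. Some leaves are *alarms*.

Each internal node belongs to one player, who selects a set of its children using that player's input. The nodes reached from the root through selected children are *explored*, and $W(x,S)$ is their total weight. The tree and Alice's rules may depend on the distribution of $x$, but not on $S$.

A player *lists* symbols by selecting a child of weight 1 for each. A player *sends* a symbol by selecting a single child of a specified weight. To *check* a set, one player lists its elements, and the other raises an alarm at each element that it also holds. Rules left unspecified select nothing. In our protocols, every explored alarm witnesses an element of $x\cap S$.

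### 5.2 Convergence of the Estimator

The first lemma bounds the effect of tests and strips.

**Lemma 1.** *Consider any adaptive sequence of tests and strips on a universe of size $n'\le n$.*

*(a) The expected number of positive answers to tests of $\theta$-unstable coordinates is $O(n'\ell/\theta)$.*

*(b) For each $j$, the expected number of triggered strips of level $\Lambda$ whose set contains $j$ is $O(\ell/\Lambda)$.*

*Proof.* Let $Z_j=\ln(1+q_j/\beta)$, which lies in $[0,O(\ell)]$.

A test replaces $q_j$ by a random $q_j'$ with the same mean. With $z=(q_j'-q_j)/(q_j+\beta)$, the expected decrease of $Z_j$ is $\mathbb E[z-\ln(1+z)]$, and the integrand is nonnegative. If $i,j\in V$ and $\rho_{ij}\ge0$, a positive answer gives $z\ge\rho_{ij}/2$. The expected decrease is then at least $cq_i\psi(\rho_{ij})$ for an absolute $c>0$. So a $\theta$-unstable test, which is positive with probability $q_i$, lowers $\sum_jZ_j$ by at least $cq_i\theta$ in expectation.

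A strip increases no $q_j$ and is triggered with probability $q_i$. For $j\in N$, it lowers $q_j$ by at least $\Lambda q_iq_j$, and hence lowers $Z_j$ by at least $\Lambda q_i/2$. Summing the decreases proves both claims. □

The next lemma extracts structure from the probability of disjointness.

**Lemma 2.** *Suppose $\Pr(y\cap S=\emptyset)\ge\delta\ge1/n$. Then $S\cap V$ is covered by nonempty neighborhoods whose levels are powers of two in $[\delta/4,1/\beta]$, with $\tilde O(\Lambda/\delta)$ neighborhoods of level $\Lambda$.*

*Proof.* Let $S'\ne\emptyset$ be the part of $S\cap V$ not yet covered. Then

$$\sum_{i,j\in S'}q_iq_j\rho_{ij}=\operatorname{Var}|y\cap S'|\ge\delta\,q(S')^2.$$

So some $i\in S'$ has $\sum_{j\in S'}q_j\rho_{ij}\ge\delta q(S')$. Also,

$$\rho_{ij}\le\delta/2+2\sum_\Lambda\Lambda\,\mathbf 1[\rho_{ij}\ge\Lambda],$$

where the sum runs over the $O(\ell)$ allowed levels. Hence some level satisfies

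$$q(S'\cap N_\Lambda(i))\ge \frac{c\delta}{\ell\Lambda}\,q(S').$$

Add this neighborhood and repeat. While $S'$ is nonempty, $n^{-2}\le q(S')\le n$. Level $\Lambda$ is therefore used $O(\ell^2\Lambda/\delta)$ times. □

We now convert protocols into features.

**Lemma 3.** *For every protocol and $W_0\ge1$, there is a family $A_S(x)\in[0,1]$ of cost $\tilde O(\sqrt{W_0})$ with the following properties. If an alarm is explored, then $A_S(x)\le\eta$. If none is explored and $W(x,S)\le W_0$, then $A_S(x)\ge1-\eta$.*

*Proof.* Give the root weight $W_0$. For a vector $z$ indexed by nodes, write $f(v)=z_v/\sqrt{w(v)}$. At an internal node $v$, impose $f(v')=f(v)$ for all selected children $v'$. At an alarm, impose $f(v)=0$.

Let $P_v$ be the orthogonal projector onto the span of the constraint vectors at $v$, and put $H=\frac12\sum_vP_v$. Every coordinate occurs in at most two projectors, so $0\preceq H\preceq I$. Let $e$ be the unit vector at the root.

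If no alarm is explored, the vector equal to $\sqrt{w(v)}$ on explored nodes and zero elsewhere lies in $\ker H$. When $W(x,S)\le W_0$, the projection of $e$ onto $\ker H$ thus has squared norm at least $1/2$.

If an alarm is explored, telescope $f$ along the path to it. For consecutive nodes,

$$|f(v)-f(v')|\le\sqrt{1/w(v)+1/w(v')}\,\|P_vz\|.$$

At the alarm, $|f(v)|=\|P_vz\|/\sqrt{w(v)}$. By Cauchy–Schwarz, $(e^\top z)^2\le J\,z^\top Hz$ for all $z$, with $J=\tilde O(W_0)$. Hence $e=H^{1/2}a$ for some vector $a$ with $\|a\|^2\le J$.

Take $k=\lceil2\sqrt J\rceil$ and define a polynomial $F$ of degree $k-1$ by

$$F(\sin^2\vartheta)=\frac{\sin^2(k\vartheta)}{k^2\sin^2\vartheta}.$$

It has $F(0)=1$, and on $[0,1]$ it satisfies $0\le F\le1$ and $\lambda F(\lambda)\le k^{-2}$. So $e^\top F(H)e$ lies in $[0,1]$. It is at least $1/2$ in the first case and at most $1/4$ in the second. Let $A_S$ be the probability that more than $3/8$ of $O(\ell)$ independent coins with this bias land heads. Hoeffding's inequality gives the stated bounds.

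Finally, expand $e^\top H^je$ as a sum over $n^{O(j)}$ walks from the root. Each term is a product of projector entries. Each entry lies in $[-1,1]$ and depends only on $x$ or only on $S$. Take the products of Alice's entries as features. By (P1), $A_S$ has cost $\tilde O(k)$. □

The following protocol will be applied to small universes. It assumes no lower bound on $\Pr(E_S)$.

**Lemma 4.** *For every distribution on a universe of size $n'\le n$, some protocol raises an alarm whenever $x\cap S\ne\emptyset$, for $x$ in the support, and satisfies*

$$\mathbb E[\mathbf 1_{E_S}W(x,S)]=\tilde O(\sqrt{n'})\quad\text{for every }S.$$

*Proof.* Put $a=(n')^{1/4}$, $\beta=a^{-2}$ and $y=x$. Make attempts with budgets $b=a,2a,4a,\dots$, not exceeding $a^2$, until one does not fail. Each attempt starts from the original distribution and ignores earlier attempts. If all fail, check $x$.

*Conversation.* An attempt proceeds as follows, with all symbols sent at weight $b$.

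1. While an $(n'/b)$-unstable coordinate exists, test the first one. Alice sends the coordinates with positive answers and then an end marker. These symbols determine the cell.
2. If some $i\in S$ has $q_i>1/b$, Bob sends such an $i$, and Alice tests it. A positive answer raises an alarm. A negative answer returns to step 1. If there is no such $i$, Bob ends the conversation.

From any point, the expected number of further symbols is $O(b\ell)$. This follows from Lemma 1(a) and the fact that each of Bob's queries raises an alarm with probability above $1/b$. By repeated use of Markov's inequality, the conversation exceeds $Cb\ell^2$ symbols with probability at most $1/n$. The attempt fails if it reaches that length.

Otherwise, let $\delta$ be the probability of $E_S$ in the final cell. Bob declares failure if $\delta<a^2/b^2$. Thus

$$\Pr(E_S\text{ and attempt }b\text{ fails})\le2a^2/b^2.$$

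A conversation has weight $\tilde O(b^2)$, and each one after the first is reached only if the previous attempt failed. The conversations and the final check of $x$ therefore contribute $\tilde O(a^2)$.

*Completion.* If the attempt does not fail, check $x\setminus V$, whose expected size is at most $n'\beta=a^2$. Let $V'=\{j\in V:q_j\le1/b\}$, which contains $S\cap V$. Bob lists the cover from Lemma 2. For each of its neighborhoods, check $x\cap N$, where $N=N_\Lambda(i)\cap V'$. This finds every common element.

It remains to bound the weight within the cell. Put $k=n'/b^2$. Stability gives

$$\sum_{j\in V'}q_j\psi(\rho_{ij})\le k\quad(i\in V),\qquad\text{and hence}\qquad q(N)\le k/\psi(\Lambda).$$

We claim that

$$\mathbb E[\mathbf 1_{E_S}|x\cap N|]\le9k/\Lambda. \tag{4}$$

This is immediate for $\Lambda\ge1$. For $\delta/4\le\Lambda<1$, the inequality $\rho\le\delta+\psi(\rho)/\delta$ gives

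$$\operatorname{Var}|x\cap N|\le\delta q(N)^2+kq(N)/\delta.$$

By Cauchy–Schwarz, the left side of (4) is at most

$$\delta q(N)+\sqrt{\delta\operatorname{Var}|x\cap N|}\le2\delta q(N)+\sqrt{kq(N)}\le9k/\Lambda.$$

Bob's list contributes $\delta\sum_\Lambda\tilde O(\Lambda/\delta)=\tilde O(a^2)$. By (4), the checks contribute $\tilde O(k/\delta)=\tilde O(a^2)$. Average over cells and sum over the $O(\ell)$ attempts. The reciprocal weights on any path sum to $O(\ell^3)$, as required. □

**Lemma 5.** *Suppose one player holds $\nu$ names from a public collection of $n^{O(1)}$ sets, each of size at most $M$. Some protocol detects every element of $x\cap S$ in their union, for $x$ in the support, with*

$$\mathbb E[\mathbf 1_{E_S}W]=\tilde O\big(1+M^{1/3}\,\mathbb E\nu+\sqrt{M\,\mathbb E\nu}\big).$$

*Proof.* Let $h=\lceil M^{1/3}\rceil$. The holder divides the names into groups of size $h$, with at most one smaller group, and lists the group numbers. In each branch, the holder sends the names of that group at weight $h$.

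Apply Lemma 4 to their union $U$. If Bob is the holder, use the law of $x\cap U$. If Alice is the holder, use its law conditional on that group number occurring with those names.

A group of $h'$ names contributes $\tilde O(h'h+\sqrt{h'M})$. The sum over groups is $\tilde O(\nu M^{1/3}+\sqrt{\nu M})$, and Jensen's inequality finishes the proof. □

The next lemma treats sets with a small expected intersection. Its approximations need not be bounded.

**Lemma 6.** *Let $y\subseteq[n]$ be random with $\mathbb E|y|\le r$, where $1\le r,k\le n$, and let $1\le t\le n^{O(1)}$. There is a family $D_S(y)$ of cost*

$$\tilde O\Big(\sqrt k+\sqrt{t/\eta}\,\Big(1+\frac r{k\eta}\Big)\Big)$$

*such that $\mathbb E|D_S-\mathbf 1[y\cap S=\emptyset]|=O(\eta)$ whenever $\mathbb E|y\cap S|\le t$.*

*Proof.* Write $u=|y\cap S|$.

*Reduction to exponentials.* Let $G=\lceil t/\eta+C\ell^2\rceil$ and take $Q$ from (P2). Choose a bound $h=O(\ell\sqrt G)$ on its degree with $\ell\le h\le G/2$, which is possible for large $C$.

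Throw $u$ balls independently into $G$ bins, and evaluate $Q$ at the number of occupied bins. The expectation is within $\eta$ of $\mathbf 1[u=0]$. Any $j$ given bins are all empty with probability $(1-j/G)^u$. Expanding in the indicators of empty bins and using (P1) gives

$$\Big|\mathbf 1[u=0]-\sum_{j=0}^hc_je^{-\sigma_ju}\Big|\le\eta,\qquad\sum_j|c_j|\le e^{O(h)},\qquad0\le\sigma_j\le\frac{2h}G. \tag{5}$$

Choose an integer $P=O(h)$ with $P\ge8eh$ and $2^{-P}\sum_j|c_j|\le\eta$. Put $L=2P\ell$.

*Refinement.* For a sequence $I$ of fewer than $P$ coordinates, let $y^I$ indicate that all its entries lie in $y$. In the current cell, define

$$\Gamma(I)=\{j:\Pr(y^I=1,\ j\in y)>2q_j\Pr(y^I=1)\},$$

$$F_I=\{y^I=1,\ |y\cap\Gamma(I)|>k\}.$$

While some $F_I$ has probability at least $e^{-L}$, split the cell on an event $F$. Take $F=F_I$ if $q(\Gamma(I))\le k/2$, and $F=\{y^I=1\}$ otherwise. In both cases, the marginals $q'$ conditional on $F$ satisfy

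$$q'(\Gamma(I))\ge\max\{k,\ 2q(\Gamma(I))\}.$$

The nonnegative potential $\sum_jq_j\ln(1/q_j)$ starts at $O(r\ell)$. Its expected decrease in a split is at least

$$\Pr(F)\sum_{j\in\Gamma(I)}\Big(q_j'\ln\frac{q_j'}{q_j}-q_j'+q_j\Big)\ge\Pr(F)\,(\ln2-\tfrac12)\,k,$$

by the log-sum inequality. So the expected number of positive answers is $O(r\ell/k)$. The expected number of splits is at most $e^L$ times this.

Abandon a branch after $e^Ln^3$ splits or $C(1+r\ell/(k\eta))$ positive answers. This loses probability $O(\eta)$. A remaining cell is determined by the positions of its positive answers, so the partition costs $O(L(1+r\ell/(k\eta)))$.

Set $D_S=0$ on abandoned inputs and on cells with $q(S)>G$. The latter have total probability at most $\eta$. Fix any other cell.

*Expansion.* Call $I=(i_1,\dots,i_b)\in S^b$ *admissible* if $i_a\notin\Gamma(I_{<a})$ for every $a$. Then $\mathbb Ey^I\le\prod_a2q_{i_a}$. Put $u_I=|y\cap S\cap\Gamma(I)|$. Duhamel's identity reads

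$$e^{-\sigma u}=e^{-\sigma u_I}-\sum_{j\in S\setminus\Gamma(I)}\mathbf 1[j\in y]\int_0^\sigma e^{-vu_I}e^{-(\sigma-v)u}\,dv.$$

Start with the empty sequence. Apply the identity repeatedly to the last exponential, appending $j$ to $I$ each time. For $\sigma\le2h/G$ this gives

$$e^{-\sigma u}=\sum_{b<P}(-1)^b\sum_{\substack{I\text{ admissible}\\|I|=b}}y^I\int_{\Delta_b}\exp\Big(-\sum_{a=0}^bv_au_{I_{\le a}}\Big)\,dv+\mathrm{Rem}. \tag{6}$$

Here $\Delta_b=\{v\ge0:v_0+\dots+v_b=\sigma\}$ has measure $\sigma^b/b!\le1$. The absolute value of the remainder is at most $\sigma^P/P!$ times the number of admissible sequences of length $P$ contained in $y$. Hence

$$\mathbb E|\mathrm{Rem}|\le(2\sigma G)^P/P!\le2^{-P}.$$

In (6), replace $y^I$ by the indicator $\chi_I$ that $y^I=1$ and $|y\cap\Gamma(I')|\le k$ for every prefix $I'$ of $I$, including $I$ itself. These differ with probability at most $Pe^{-L}$.

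When $\chi_I=1$, the sum in the exponent lies in $[0,2hk/G]$. Replace the exponential by the polynomial from (P3), with $Z=\max\{1,2hk/G\}$. Its degree is $\tilde O(\sqrt k+\sqrt G)$. The mean absolute error in (6) is now at most

$$2^{-P}+(P+1)n^Pe^{-L}\le2^{1-P}.$$

Substituting into (5) gives error $O(\eta)$.

The features are the products of $\chi_I$ with monomials of that degree in the indicators $\mathbf 1[j\in y]$. They do not depend on $S$. By (P1), their cost is $\tilde O(\sqrt k+\sqrt G)$. Adding the cost of the partition proves the lemma. □

We can now construct the dictionary.

**Lemma 7.** *For every distribution on subsets of $[n]$ and every $\eta\in(0,1/2)$, there is a family of cost $\tilde O(n^{3/14}\eta^{-2})$ that approximates each $\mathbf 1_{E_S}$ within mean absolute error $\eta$.*

*Proof.* It suffices to obtain error $O(\eta)$. Enlarge $n$ by at most a constant factor so that $n=d^{14}$, with $d\ge2$ a power of two. If $\eta<1/n$, use all $2^n$ indicators. Otherwise, put $\beta=n^{-2}$.

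*First phase.* Start with $y=x$ and test $d^{11}$-unstable coordinates until none remains. Every resulting cell satisfies

$$|N_\Lambda(i)|\le d^{11}/\psi(\Lambda). \tag{7}$$

Let $V_1$ be its set $V$. If $E_S$ has probability at least $\eta$ in this cell, then Lemma 2 and (7) give

$$|S\cap V_1|=\tilde O(d^{11}\eta^{-2}). \tag{8}$$

Also, $x\not\subseteq V_1$ has probability at most $1/n$.

*Second phase.* Continue with $y=x\cap V_1$. Use the following strip levels and sizes:

$$M_\Lambda=d^{18}/\Lambda^3\ \text{ for powers of two }\Lambda\in[d^3,d^4],\qquad M_{d^6}=d^2.$$

Whenever $|N_\Lambda(i)|\ge M_\Lambda$ at one of these levels, strip a subset of size exactly $M_\Lambda$. Whenever no strip is available and a $d^{11}$-unstable coordinate exists, test it. At termination, (7) holds again, and $|N_\Lambda(i)|<M_\Lambda$ at all strip levels.

By Lemma 1, the two phases have $O(d^3\ell)$ positive tests in expectation. The number $\nu_\Lambda$ of triggered strips of level $\Lambda$ satisfies

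$$\mathbb E\nu_\Lambda=O\big(n\ell/(\Lambda M_\Lambda)\big). \tag{9}$$

Every operation is positive or triggered with probability at least $\beta$, so the expected number of operations is $\tilde O(n^3)$.

Abandon a branch after $n^6$ operations or $Cd^3\ell/\eta$ positive tests. This loses probability $O(\eta)$ and leaves $\exp(\tilde O(d^3/\eta))$ cells. In each cell, a stripped set can be named by its operation number.

Fix $S$. Use the zero approximation on abandoned inputs, and on cells of either phase in which $E_S$ has probability below $\eta$. This causes error $O(\eta)$. In each remaining cell, run the following two families of protocols in parallel.

*Alice's sets.* Alice holds the names of the strips she triggered.

For $d^3\le\Lambda\le d^4$, apply Lemma 5. By (9) and Jensen's inequality, the contribution to $\mathbb E[\mathbf 1_{E_S}W]$, averaged over cells, is

$$\tilde O\big(\Lambda d^2+\sqrt{n/\Lambda}\big)=\tilde O(d^6).$$

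For $\Lambda=d^6$, Alice lists her sets $N$, and the players check each $S\cap N$. Her list has expected length $\tilde O(d^6)$ by (9). These sets lie in $V_1$. By Lemma 1(b) and (8), the checks have expected weight $\tilde O(d^5\eta^{-2})$.

*Bob's sets.* Apply Lemma 2 to the final $y$, with $\delta=\eta$. Bob holds $\tilde O(\Lambda/\eta)$ neighborhoods of level $\Lambda$.

- For $\Lambda<d^3$, use Lemma 5 with the size bound (7). The number of names is $\tilde O(d^3/\eta)$, and its product with the size bound is $\tilde O(d^{11}\eta^{-2})$. The contribution is $\tilde O(d^{17/3}\eta^{-4/3}+d^{11/2}\eta^{-1})$.
- For $d^3\le\Lambda\le d^4$, use Lemma 5 with size $M_\Lambda$. Since $\Lambda M_\Lambda^{1/3}=d^6$ and $\sqrt{\Lambda M_\Lambda}\le d^6$, the contribution is $\tilde O(d^6/\eta)$.
- For $d^4<\Lambda<d^6$, Bob lists his sets $N$, and the players check each $y\cap N$. Neighborhoods shrink as the level grows, so $|N|\le M_{d^4}=d^6$. By (3), $q(N)\le d^6/\Lambda$. The list and the checks contribute $\tilde O(d^6/\eta)$.

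Over the retained cells, the total is therefore

$$\mathbb E[\mathbf 1_{E_S}W]=\tilde O(d^6\eta^{-2}).$$

Choose $W_0=\tilde O(d^6\eta^{-3})$ so that the inputs in $E_S$ with $W>W_0$ have probability at most $\eta$. In each cell, Lemma 3 gives $A_S\in[0,1]$ of cost $\tilde O(d^3\eta^{-3/2})$.

*The remainder.* Let $S^*$ consist of the elements of $S$ that lie outside $V$ or in one of Bob's neighborhoods of level at least $d^6$. Each such neighborhood has at most $d^2$ elements. By (3),

$$q(S^*)=\tilde O(d^2/\eta),\qquad q_j\le d^{-6}\ \text{ for }j\in S^*.$$

Put $y^*=\{j\in y:q_j\le d^{-6}\}$. This set does not depend on $S$, and $\mathbb E|y^*|\le d^8$. Apply Lemma 6 with

$$r=d^8,\qquad k=d^6,\qquad t=\tilde O(d^2/\eta).$$

It gives $D_{S^*}$, of cost $\tilde O(d^3\eta^{-2})$, which approximates $f=\mathbf 1[y^*\cap S^*=\emptyset]$ within $O(\eta)$.

*Combining the parts.* On $E_S$, there is no alarm and $f=1$. Now suppose $x\subseteq V_1$ and $j\in x\cap S$. If $j$ was stripped, Alice's sets produce an alarm. Otherwise $j\in y$, and either Bob's sets produce an alarm or $j\in y^*\cap S^*$. So $A_Sf$ has total error $O(\eta)$ on the retained cells.

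Since $|A_S|\le1$, replacing $f$ by $D_{S^*}$ adds only $O(\eta)$ to the error. Including the partition, the family $A_SD_{S^*}$ has cost $\tilde O(d^3\eta^{-2})$. □

**Theorem 1.** *Let $B\ge1$ and $\epsilon,\omega\in(0,1/2)$. For a sufficiently large absolute constant $C$, put*

$$K=\exp\big(C\kappa^{3/14}(B/\epsilon)^2\ln^C(2\kappa)\big).$$

*The estimator of Section 4 uses at most $K$ features, runs in time $\operatorname{poly}(K,T,\log m)$, and has the following guarantees.*

*(a) For any trajectory, including one generated by changing policies, if $T\ge K\ln(m/\omega)$, then with probability at least $1-\omega$,*

$$\|\hat p-p\|_T^2\le\min_{g\in\Omega_B}\|g-p\|_T^2+\epsilon.$$

*(b) For an ergodic chain, if $T\ge K\tau\ln(m\tau/\omega)$, then with probability at least $1-\omega$,*

$$\|\hat p-\Pi p\|_\mu^2\le\min_{g\in\Omega_B}\|g-\Pi p\|_\mu^2+\epsilon.$$

*(c) For an ergodic chain, the estimates computed with $B=1/\epsilon=\max\{3,\ln\ln T\}$ converge to $\Pi p$ almost surely as $T\to\infty$.*

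*Proof.* The bound on the number of features follows from Section 4.2. The running time is verified in Section 5.3.

Put $e=\zeta-\hat p$. At termination, every candidate has correlation at most $\xi$ with $e$ in absolute value. Since $|e|\le1$, the approximation property of Section 4.1 gives

$$|\langle e,\phi_S\rangle_T|\le\eta+R\xi=2\eta\quad\text{for every }S. \tag{10}$$

So for all $g\in\Omega_B$,

$$\|\hat p-\zeta\|_T^2-\|g-\zeta\|_T^2\le2\langle e,g-\hat p\rangle_T\le6B\eta\le\epsilon/2. \tag{11}$$

Section 5.3 shows that every possible feature has a description of $R^{O(1)}\ln(2m)$ bits. There are at most $\xi^{-2}$ updates. Hence $\hat p$ lies in a class $\mathcal H$, fixed independently of the data, with $\ln|\mathcal H|\le(R/\eta)^{O(1)}\ln(2m)$. There are also at most $(m+1)^\kappa$ nonzero conjunctions.

The variables $\zeta_t-p(s_t)$ are bounded martingale differences. By Azuma's inequality and a union bound, with probability at least $1-\omega/2$ we have $|\langle\zeta-p,h\rangle_T|\le\eta$ for all conjunctions $h$ and all $h\in\mathcal H$. Replacing $\zeta$ by $p$ changes the left side of (11) by $2\langle\zeta-p,\hat p-g\rangle_T$, which is at most $4B\eta=\epsilon/4$. This proves (a), with $3\epsilon/4$ in place of $\epsilon$.

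For (b), fix a minimizing $g$ and put $k=\tau\lceil\log_2(64(B+1)^2/\epsilon)\rceil$. Let $f$ be a fixed function with values in $[0,(B+1)^2]$. The conditional mean of $f(s_t)$, given the states up to time $t-k$, is within $\epsilon/64$ of $\mathbb E_\mu f$.

Apply Azuma's inequality to each residue class of times modulo $k$. The trajectory average of $f$ differs from $\mathbb E_\mu f$ by more than $\epsilon/8$ with probability at most

$$2k\exp\big(-c\epsilon^2T/(kB^4)\big).$$

Take a union bound over $f=(h-p)^2$ with $h\in\mathcal H\cup\{g\}$. With total probability at least $1-\omega$, we obtain $\|\hat p-p\|_\mu^2\le\|g-p\|_\mu^2+\epsilon$. Both $\hat p$ and $g$ lie in $\Omega$, so Pythagoras' theorem gives (b).

For (c), eventually $\Pi p\in\Omega_B$, and $K=T^{o(1)}$. Apply (b) with $\omega=T^{-2}$ and use the Borel–Cantelli lemma. □

### 5.3 Time Complexity

Building the dictionary never requires enumerating the conjunctions, except in the trivial case $\eta<1/n$. Bob's rules affect only the coefficients of the approximations, and the estimator does not compute them.

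The partitions and Alice's rules depend only on empirical frequencies. Finding a test or a strip takes time polynomial in $n$ and $T$. Finding a split in Lemma 6 requires examining at most $n^P$ sequences. The numbers of cells and operations were capped in the proofs. Lemma 3 needs only the nodes reached by its walks, and Alice's rule at such a node is computed by replaying the path to it. Rounding node weights up to powers of four changes only constants and makes all projector entries rational. The dictionaries and the updates (2) therefore take time $\operatorname{poly}(K,T,\log m)$.

A feature is specified by:

- the active set of the visited state $a$;
- the operations leading to its cells;
- its walks and Alice's rules along them;
- the sets defining $\chi_I$, and one monomial.

Each rule consists of lists of coordinates and sets. Empirical frequencies are used to choose these lists but are not stored in them. A feature thus has a description of $R^{O(1)}\ln(2m)$ bits, and it can be evaluated at any new state in time polynomial in that length.

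## 6 Application to Agnostic Learning

**Corollary 1.** *Conjunctions over $\{0,1\}^n$ can be learned agnostically under every distribution, to excess error $\epsilon$ and with constant confidence, using $\exp(\tilde O(n^{3/14}\epsilon^{-2}))$ samples and time.*

*Proof.* Use the $2n$ literals as initial features, so that $\kappa=n$. Take $B=2$, so that $\Omega_B$ also contains the constant conjunction. Let $h=\mathbf 1[\hat p\ge1/2]$. For any conjunction $g$, the empirical error of $h$ minus that of $g$ is

$$\langle1-2\zeta,h-g\rangle_T=\langle1-2\hat p,h-g\rangle_T-2\langle e,h-g\rangle_T.$$

The first term on the right is nonpositive. Since $h$ is a candidate in Section 4.2, (10) bounds the second by $2\xi+4B\eta\le\epsilon/2$. Hoeffding's inequality, with a union bound over $\mathcal H$ and the conjunctions, transfers the comparison to the distribution. □

## 7 Conclusion

The limit established by Ure et al. can be approached with explicit bounds on data, computation and representation size. At fixed accuracy these bounds are $\exp(\tilde O(\kappa^{3/14}))$, which also improves the known complexity of agnostically learning a single conjunction.

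The result has limits. It concerns a batch estimator with real-valued features and gives no rate for the original iFDD rule. Its polynomial dependence on $B/\epsilon$ in the exponent prevents an improved bound for learning polynomial-size DNF. Whether that dependence can be made logarithmic, and whether $3/14$ can be lowered, remain open.
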